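# Error estimates for two discretizations of the Hamilton-Jacobi-Bellman equation, by dynamic programming alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans, Chartier and Zidani bounded the error of the upwind scheme for a discounted differential-algebraic control problem by $C(h+\sum_i\delta_i)^{\gamma/2}$. Here the reduced dynamics and cost are bounded, Lipschitz in the state, and known through bounded approximations of accuracy $O(h)$; the $\delta_i$ are the space steps; and $\gamma$ is any Hölder exponent of the value function. We give a short proof of this theorem and of its discrete-time counterpart. The scheme is rewritten in the form of the dynamic programming principle, and one inequality is iterated. The proof uses no viscosity inequality, extremum point or stochastic process, and it treats both schemes and both signs of the error together.

**Keywords:** optimal control, differential-algebraic system, dynamic programming, upwind scheme, error estimates.

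## 1. Introduction

This paper concerns the rate at which numerical schemes approach the value function $V$ of a discounted optimal control problem. The main result of Bonnans, Chartier and Zidani (2003), cited below as BCZ, is their Theorem 6.1. It assumes bounded Lipschitz data, of which the scheme sees only $O(h)$ approximations, as happens when an algebraic constraint is handled by an implicit step. It states that the upwind scheme with space steps $\delta_i$ has error $O((h+\sum_i\delta_i)^{\gamma/2})$ whenever $V$ is Hölder continuous with exponent $\gamma$. Their Theorems 5.1 and 5.2 give the rate $h^{\gamma/2}$ for discretization in time only.

The standard proof of such estimates doubles the variables; see Crandall and Lions (1984), Capuzzo Dolcetta and Ishii (1984), and, for a recent instance, Cho and Kim (2026). Starting from the viscosity inequalities for $V$, one perturbs a penalized difference so that it attains its maximum, bounds the distance between the two maximizing points, tunes the penalty, and repeats for the other sign. BCZ follow this route. One can instead regularize $V$ by inf- and sup-convolution, as Cecchin and Goffi (preprint) do for vanishing viscosity, or by Krylov's shaking of the coefficients; see Barles and Jakobsen (2002). These methods also use viscosity inequalities, together with a comparison principle, and give one sign at a time.

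A second approach reads the scheme as a controlled Markov chain (Kushner and Dupuis, 2001). The square root then measures the fluctuations of the chain around a trajectory; see Fleming (1964) for vanishing viscosity and Delarue and Lagoutière (2011) for linear transport. The closest work to ours is Averboukh (2024). He obtains the rate $1/2$ for the upwind scheme on the torus, with dynamics $\dot y=u$, from a mean-square estimate (his Lemma 3.4). His argument requires controlled jump processes, optimal feedbacks and a verification theorem.

We keep the mean-square estimate and dispense with that apparatus. The key observation is that the discrete solution is exactly an infimum over the same time-dependent controls as $V$. The two functions can therefore be compared control by control, through $|\inf A-\inf B|\le\sup|A-B|$. Repeating this comparison over one unit of time gives, for the maximal error $\varepsilon$,
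$$\varepsilon\le e^{-\lambda}\varepsilon+C\Big(h+\sum_i\delta_i\Big)^{\gamma/2},$$
where $\lambda>0$ is the discount rate. This is the theorem.

Our contribution is this arrangement of the proof. The rate is known, and so are the ingredients. A quadratic weight on pairs of points occurs in both approaches above. Majorizing a modulus of continuity by a quadratic is the device of Shisha and Mond (1968). Averaging a control over time is the idea behind relaxed controls. Letting the discount absorb the error over a block of steps, using only the regularity of the exact value, is familiar in approximate dynamic programming; see for instance Belomestny (2026, Section 5.4).

Section 2 lists the hypotheses, and Section 3 recalls the dynamic programming principle. Section 4 puts the two schemes in a common form. Section 5 contains the one-step inequality, and Section 6 deduces the error estimates.

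## 2. The problem and the hypotheses

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $\lambda>0$. The system studied in BCZ is
$$\dot y=f(y,z,u),\qquad g(y(t))=g(y(0)),$$
with $y\in\mathbb R^n$, $z\in\mathbb R^q$ and running cost $\ell(y,z,u)$. The functions $f$ and $\ell$ are continuous, bounded, and Lipschitz in $(y,z)$ uniformly in $u$, and $g$ is Lipschitz. A standing assumption of BCZ is that the hidden constraint $g'(y)f(y,z,u)=0$ determines a Lipschitz function $z=Z(y,u)$. The reduced data are
$$F(y,u)=f(y,Z(y,u),u),\qquad L(y,u)=\ell(y,Z(y,u),u).$$

The schemes use approximations $F^h,L^h$ of $F,L$. We need only the following hypotheses, in which $M\ge1$ is independent of $h$.

**A1** The functions $F$ and $L$ are continuous on $\mathbb R^n\times U$, bounded by $M$, and $M$-Lipschitz in the first variable.

**A2** On $\mathbb R^n\times U$ we have $|F^h-F|\le Mh$, $\;|L^h-L|\le Mh$ and $|L^h|\le M$.

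Hypothesis A1 follows from the assumptions above. The first two inequalities of A2 are conditions (26)–(27) of BCZ. The third is automatic when $L^h$ is obtained by evaluating $\ell$, as in BCZ. After enlarging $M$, it is also automatic whenever $h$ ranges over a bounded set. We assume no continuity or measurability of $F^h$ and $L^h$.

## 3. The continuous problem

Let $\mathcal U$ be the set of step functions $u:[0,\infty)\to U$, with finitely many steps in each bounded interval. For $y\in\mathbb R^n$ and $u\in\mathcal U$, let $Y$ solve $\dot Y=F(Y,u)$, $Y(0)=y$. The value function is
$$V(y)=\inf_{u\in\mathcal U}\int_0^\infty e^{-\lambda t}L(Y(t),u(t))\,dt,$$
so $|V|\le M/\lambda$. The parts of a control before and after a time $\tau>0$ can be chosen independently. Minimizing over the later part first gives the dynamic programming principle
$$V(y)=\inf_{u\in\mathcal U}\Big\{\int_0^\tau e^{-\lambda t}L(Y(t),u(t))\,dt+e^{-\lambda\tau}V(Y(\tau))\Big\}.\tag{1}$$

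We fix any $\gamma\in(0,1]$ and $\Lambda\ge0$ such that
$$|V(x)-V(y)|\le\Lambda|x-y|^\gamma\qquad\text{for all }x,y\in\mathbb R^n.\tag{2}$$
Since $V$ is bounded, a Hölder estimate valid only for small $|x-y|$ implies (2) with a larger constant. No relation between $\gamma$, $\lambda$ and $M$ is imposed.

**REMARK 3.1** A measurable control is an almost everywhere limit of step controls. By Gronwall's lemma and dominated convergence, measurable controls therefore give the same $V$. Under A1, this function is the unique bounded uniformly continuous viscosity solution of
$$\lambda V=\min_{u\in U}\{L(x,u)+F(x,u)\cdot DV\}$$
(Bardi and Capuzzo-Dolcetta, 1997, Chapter III). BCZ likewise identify their value function with this solution (their Remark 3.1), and state their estimates for it. The identification serves here only to match the statements. Our proof uses nothing about $V$ except its bound, (1) and (2).

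## 4. The numerical schemes

### 4.1. The approximate data

When $Z$ can be computed, one takes $F^h=F$ and $L^h=L$. Otherwise, BCZ solve
$$g(x+hf(x,z,u))=g(x)\tag{3}$$
for $z=z^h(x,u)$, and take $F^h=f(x,z^h,u)$ and $L^h=\ell(x,z^h,u)$. The error estimates have A2 as a hypothesis. For completeness we verify it for this choice, by the usual simplified Newton argument. The assumptions of the lemma are consequences of H2–H4 in BCZ.

**LEMMA 4.1** *Suppose in addition that $g'$ is Lipschitz, that $f_z$ is Lipschitz in $z$ uniformly in $(x,u)$, and that $B=g'(x)f_z(x,Z(x,u),u)$ has a uniformly bounded inverse. Then there are $\eta,h_0>0$ such that, for $0<h\le h_0$, equation (3) has exactly one solution with $|z^h-Z(x,u)|\le\eta$. Moreover $z^h-Z=O(h)$ uniformly in $(x,u)$, so A2 holds.*

*Proof.* Put $w=Z(x,u)$ and $R(z)=[g(x+hf(x,z,u))-g(x)]/h$. We have $g'(x)f(x,w,u)=0$ and $R'(z)=g'(x+hf(x,z,u))f_z(x,z,u)$. Hence, for a uniform constant $c\ge1$,
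$$|R(w)|\le ch,\qquad |R'(z)-B|\le c(h+|z-w|),\qquad |B^{-1}|\le c.$$
Take $\eta=1/(4c^2)$ and $h_0=\eta/(2c^2)$. The map $z\mapsto z-B^{-1}R(z)$ is $\frac12$-Lipschitz on the ball $|z-w|\le\eta$, and it moves $w$ by at most $c^2h\le\eta/2$. It thus has a unique fixed point in this ball, at distance at most $2c^2h$ from $w$. ∎

### 4.2. A common form for the two schemes

Both schemes look for a bounded function $v$ on a set $G\subset\mathbb R^n$ such that
$$\lambda v(x)=\inf_{u\in U}\Big\{L^h(x,u)+\sum_i a_i\,[v(x+\xi_i)-v(x)]\Big\},\qquad x\in G.\tag{4}$$
The rates $a_i\ge0$ and the jumps $\xi_i$ depend on $(x,u)$. With each scheme we associate a length $r>0$.

**Discrete-time scheme.** Here $h>0$, $G=\mathbb R^n$, and there is a single jump:
$$a_1=1/h,\qquad \xi_1=hF^h(x,u),\qquad r^2=h.$$
Multiplied by $h$, equation (4) is equation (30) of BCZ.

**Upwind scheme.** Here $h\ge0$, $G=\delta_1\mathbb Z\times\dots\times\delta_n\mathbb Z$ with all $\delta_i>0$, and
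$$a_i=|F_i^h(x,u)|/\delta_i,\qquad \xi_i=\operatorname{sign}(F^h_i(x,u))\,\delta_ie_i,\qquad r^2=h+\sum_i\delta_i,$$
where $e_1,\dots,e_n$ is the canonical basis. This is equation (54) of BCZ, where the controls are grouped by the signs of the $F_i^h$. We write $V_{h\delta}$ for the piecewise linear interpolant of $v$. Its value at $y$ is a convex combination of the values of $v$ at the vertices of a grid cell containing $y$.

In both cases $\sum_ia_i$ is bounded on $G\times U$. If $r\le1$, then $|F^h|\le2M$, and in both cases
$$\sum_ia_i\xi_i=F^h(x,u),\qquad\sum_ia_i|\xi_i|^2\le4M^2r^2.\tag{5}$$

Equation (4) has a unique bounded solution, and $|v|\le M/\lambda$. Indeed, choose $s>0$ with $s\sum_ia_i\le1$ on $G\times U$. Then (4) reads
$$v(x)=\frac1{1+\lambda s}\inf_{u\in U}\Big\{sL^h(x,u)+\Big(1-s\sum_ia_i\Big)v(x)+s\sum_ia_i\,v(x+\xi_i)\Big\}.$$
The right-hand side is a contraction in the supremum norm, and it preserves the ball of radius $M/\lambda$.

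## 5. Analysis of one time step

In this section A1 and A2 hold and $r\le1$. From now on, $C$ denotes constants depending only on $\lambda$ and $M$. Fix an integer $N$ so large that $\tau=1/N$ satisfies
$$\tau\le r^2,\qquad \tau e^{\lambda}\sum_ia_i\le1\quad\text{on }G\times U.\tag{6}$$
The scheme does not involve $\tau$, so (6) places no restriction on $h$ or $\delta$.

We first give (4) the form (1). For $x\in G$ and $u\in\mathcal U$, define an average of any function $\varphi$ of the jump by
$$\mathbb E\,\varphi(\xi)=\varphi(0)+\int_0^\tau e^{\lambda(\tau-t)}\sum_ia_i\,[\varphi(\xi_i)-\varphi(0)]\,dt,\tag{7}$$
where $a_i$ and $\xi_i$ are evaluated at $(x,u(t))$. By (6), and because $u$ is a step function, this is a convex combination of finitely many values of $\varphi$.

**LEMMA 5.1** *For every $x\in G$,*
$$v(x)=\inf_{u\in\mathcal U}\Big\{\int_0^\tau e^{-\lambda t}L^h(x,u(t))\,dt+e^{-\lambda\tau}\,\mathbb E\,v(x+\xi)\Big\}.\tag{8}$$

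*Proof.* Let $Q(u)$ be the expression in braces in (4), so that $\inf_UQ=\lambda v(x)$. The expression in braces in (8) equals $e^{-\lambda\tau}v(x)+\int_0^\tau e^{-\lambda t}Q(u(t))\,dt$. Since constant controls are allowed, the infimum of this integral is $\lambda v(x)\int_0^\tau e^{-\lambda t}dt=(1-e^{-\lambda\tau})v(x)$. ∎

We now compare (8) with (1). Set
$$d(x,y)=\sqrt{r^2+|x-y|^2}.$$

**LEMMA 5.2** *There is $K\ge0$, depending only on $\lambda$ and $M$, with the following property. If $\alpha\ge0$, $\beta\ge1/r$ and*
$$|v(x)-V(y)|\le\alpha+\beta\,d(x,y)^2\qquad\text{for all }x\in G,\ y\in\mathbb R^n,\tag{9}$$
*then (9) also holds with $(e^{-\lambda\tau}\alpha,\;e^{K\tau}\beta)$ in place of $(\alpha,\beta)$.*

*Proof.* Fix $x$, $y$ and $u\in\mathcal U$, and write $d=d(x,y)$. For $0\le t\le\tau$ we have $|Y(t)-y|\le M\tau$ and $0\le e^{\lambda(\tau-t)}-1\le C\tau$. Each of $h$, $\tau$ and $|x-y|$ is at most $d$. Thus A1 and A2 give
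$$|L^h(x,u(t))-L(Y(t),u(t))|\le Cd,\qquad |e^{\lambda(\tau-t)}F^h(x,u(t))-F(Y(t),u(t))|\le Cd.\tag{10}$$

Let $\Delta=\xi-(Y(\tau)-y)$ be the difference of the two displacements. By (5) and (7),
$$\mathbb E\,\xi=\int_0^\tau e^{\lambda(\tau-t)}F^h(x,u(t))\,dt,\qquad \mathbb E|\xi|^2\le C\tau r^2.$$
Hence $|\mathbb E\Delta|\le C\tau d$ by (10), and $\mathbb E|\Delta|^2\le2\,\mathbb E|\xi|^2+2M^2\tau^2\le C\tau r^2$ by (6). Expanding the square, we get
$$\mathbb E\,d(x+\xi,Y(\tau))^2=d^2+2(x-y)\cdot\mathbb E\Delta+\mathbb E|\Delta|^2\le(1+C\tau)d^2.\tag{11}$$

Apply (9) at the pairs $(x+\xi,Y(\tau))$ and average. By (10) and (11), the expressions in braces in (8) and (1) differ in absolute value by at most
$$C\tau d+e^{-\lambda\tau}\big[\alpha+(1+C\tau)\beta d^2\big]\le e^{-\lambda\tau}\alpha+(1+2C\tau)\beta d^2,$$
where we used $\beta d\ge\beta r\ge1$. This bound is independent of $u$, so it also holds for the difference of the two infima, which are $v(x)$ and $V(y)$. Take $K=2C$. ∎

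## 6. The error estimates

**THEOREM 6.1** *Assume A1 and A2, and let $V$ satisfy (2) with $\gamma\in(0,1]$. There is a constant $C$, depending only on $\lambda$ and $M$, such that the following hold.*

(i) *For $h>0$, the bounded solution $v$ of the discrete-time scheme satisfies*
$$\sup_{\mathbb R^n}|V-v|\le C(1+\Lambda)\,h^{\gamma/2}.$$

(ii) *For $h\ge0$ and $\delta_1,\dots,\delta_n>0$, the interpolant of the bounded solution of the upwind scheme satisfies*
$$\sup_{\mathbb R^n}|V-V_{h\delta}|\le C(1+\Lambda)\Big(h+\sum_i\delta_i\Big)^{\gamma/2}.$$

*Proof.* Both right-hand sides equal $C(1+\Lambda)r^\gamma$. Both errors are at most $2M/\lambda$, so we may assume $r\le1$.

Let $\varepsilon=\sup_G|v-V|$, which is finite, and let $\beta=(1+\Lambda)r^{\gamma-2}\ge1/r$. By (2), and since $d(x,y)\ge r$,
$$|v(x)-V(y)|\le\varepsilon+\Lambda\,d(x,y)^\gamma\le\varepsilon+\beta\,d(x,y)^2 .$$
Apply Lemma 5.2 $N$ times, and then take $y=x$. Since $N\tau=1$ and $d(x,x)=r$, we obtain $\varepsilon\le e^{-\lambda}\varepsilon+e^K\beta r^2$, that is,
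$$\varepsilon\le\frac{e^K}{1-e^{-\lambda}}\,(1+\Lambda)\,r^\gamma .$$
This proves (i), and (ii) at the grid points.

Finally, each vertex $x$ of a cell containing $y$ satisfies $|x-y|\le\sum_i\delta_i\le r$, so $|v(x)-V(y)|\le\varepsilon+\Lambda r^\gamma$. Taking the convex combination that defines $V_{h\delta}(y)$ completes the proof of (ii). ∎

Part (ii) is Theorem 6.1 of BCZ. Part (i) contains their Theorem 5.2 and, for exact data, their Theorem 5.1.

**REMARK 6.1** Condition (2) served only to start the iteration and to interpolate. Under A1 and A2 alone, let $\omega(s)=\sup_{|x-y|\le s}|V(x)-V(y)|$. Subdividing a segment gives $\omega(s)\le\lceil s/r\rceil\,\omega(r)\le(1+s^2/r^2)\,\omega(r)$. The same proof, with $\beta=(r+\omega(r))/r^2$, therefore bounds both errors by $C(r+\omega(r))$.

## References

AVERBOUKH, Y. (2024) Continuous time Markov chain based approximation of stationary and weak KAM Hamilton-Jacobi equations. arXiv:2407.11649.

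BARDI, M. and CAPUZZO-DOLCETTA, I. (1997) *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations.* Birkhäuser, Boston.

BARLES, G. and JAKOBSEN, E.R. (2002) On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations. *ESAIM: M2AN*, **36**, 33–54.

BELOMESTNY, D. (2026) The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

BONNANS, J.F., CHARTIER, P. and ZIDANI, H. (2003) Discrete approximations of the Hamilton-Jacobi equation for an optimal control problem of a differential-algebraic system. *Control and Cybernetics*, **32**, 33–55.

CAPUZZO DOLCETTA, I. and ISHII, H. (1984) Approximate solutions of the Bellman equation of deterministic control theory. *Appl. Math. Optim.*, **11**, 161–181.

CECCHIN, A. and GOFFI, A. (preprint) Convergence rates for the vanishing viscosity approximation of fully nonlinear, non-convex, second-order Hamilton-Jacobi equations via nonlinear convolutions. CVGMT, paper 7295.

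CHO, N. and KIM, Y. (2026) Policy iteration for stationary discounted Hamilton-Jacobi-Bellman equations: a viscosity approach. arXiv:2604.10191.

CRANDALL, M.G. and LIONS, P.-L. (1984) Two approximations of solutions of Hamilton-Jacobi equations. *Math. Comp.*, **43**, 1–19.

DELARUE, F. and LAGOUTIÈRE, F. (2011) Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.*, **199**, 229–268.

FLEMING, W.H. (1964) The convergence problem for differential games, II. In: *Advances in Game Theory*, Annals of Mathematics Studies **52**. Princeton University Press, 195–210.

KUSHNER, H.J. and DUPUIS, P. (2001) *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd edition. Springer, New York.

SHISHA, O. and MOND, B. (1968) The degree of convergence of sequences of linear positive operators. *Proc. Nat. Acad. Sci. USA*, **60**, 1196–1200.
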